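\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\Z{\mathbb{Z}}
\def\P{{\mathbf P}}
\def\E{{\mathbf E}}
\def\I{{\mathbf I}}

\begin{document}

\title[Laws of energy harvesting and exponential stability]{Monotone laws of energy harvesting that allow exponentially stable random multiple access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\begin{quote}
\noindent{\sc Abstract. } We consider a slotted multiple access channel with infinitely many transmitters. In each slot, every waiting message is offered a unit of energy with probability $\mu(q)$, where $q$ is the backlog and $\mu$ is a known non-increasing function. Messages have no common clock and do not listen to the channel. We find a necessary and sufficient condition on $\mu$ for the existence of a protocol whose busy period has a finite exponential moment under Poisson input of some positive rate. Under this condition, one protocol with unit batteries is stable for every i.i.d.\ input of sufficiently small rate. The boundary is of iterated-logarithm type: if $\mu(q)-\mu_\infty\sim q^{-1/2}(\log\log q)^b$ with $0<\mu_\infty<1$, the condition holds if and only if $b\ge1/2$. For $\mu(q)\sim cq^{-\alpha}$ with $0<\alpha<1$, a second protocol is stable for all input rates below $1/e$.

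\medskip

\noindent{\bf Keywords:} random multiple access; adaptive energy harvesting; exponential stability; acknowledgement-based protocols; law of the iterated logarithm.
\end{quote}
}

\section{Introduction}

When many wireless devices draw power from one source, the share of each device falls as their number grows. Foss, Kim and Turlikov \cite{FKT} discovered that this effect can stabilise random access. In their model, every waiting message harvests a unit of energy with probability $\mu(q)=\min\{c/q,1\}$ per slot, where $q$ is the backlog, and charged messages use ALOHA. The system is stable for input rates $\lambda<ce^{-c}$ and unstable for $\lambda>ce^{-c}$. They also remarked that stability is lost both when $q\mu(q)\to0$ and when $q\mu(q)\to\infty$. Rezler and Chebunin extended the analysis of ALOHA to unlimited batteries \cite{RC1} and to batteries with self-discharge \cite{RC2}. Harvesting by finitely many nodes was treated earlier by Jeon and Ephremides \cite{JE}.

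These results make the effect look fragile, since the law $\mu$ is set by physics and need not be of order $1/q$. We ask which laws can stabilise the channel when the designer is free to choose the protocol.

Some outside help is expected to be necessary. With acknowledgements only, broad classes of backoff protocols are unstable at every positive Poisson rate \cite{KM}, \cite{Ald}, and Goldberg and Lapinskas \cite{GL} have recently proved this for all backoff protocols. The known remedies include listening to the channel \cite{HvL} and a common clock \cite{GMPS}. The value of advice about the number of contenders has been studied for a one-shot problem in \cite{GNVW}. In our setting, a message learns about the backlog only from the times at which energy reaches it.

In this paper we answer the question for all non-increasing laws, with stability understood as a finite exponential moment of the busy period. The answer consists of an energy condition and an information condition. It shows that the order $1/q$ is not needed, and even that $\mu$ need not tend to zero. The necessity part covers arbitrary batteries, memory and randomisation.

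\section{The model}

Time is divided into slots $t=0,1,\ldots$. The numbers $\xi_t$ of messages arriving in these slots are i.i.d.\ with finite mean $\lambda$. The backlog $q_t$ is the number of messages waiting at the start of slot $t$, and $q_0=0$. Some of the waiting messages transmit in slot $t$. If exactly one does, it leaves at the end of the slot; otherwise nobody leaves. Thus
\[
q_{t+1}=q_t-\I(\text{exactly one transmission in slot }t)+\xi_t .
\]

A \emph{harvesting law} is a non-increasing function $\mu:\Z_+\to(0,1]$. In slot $t$, each waiting or newly arrived message is \emph{offered} a unit of energy with probability $\mu(q_t)$, independently of the others given the past. A message notices every offer, whether or not it stores the unit. It arrives with no energy, and each transmission costs one unit.

A message that arrived in slot $t-a$ has \emph{age} $a$ in slot $t$. It then knows the indicators $\omega_1,\ldots,\omega_a$ of its offers and a private random element $U$; these elements are i.i.d.\ over messages. Acknowledgements tell it nothing more, because all its attempts so far have failed. A \emph{protocol} is therefore a measurable rule
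\[
X=X(\omega,U)\subset\{1,2,\ldots\},
\]
the same for all messages, giving the ages at which a message transmits if it is still present. We require that the event $\{a\in X\}$ be determined by $\omega_1,\ldots,\omega_a,U$, and that $|X\cap[1,a]|\le\omega_1+\cdots+\omega_a$. The rule may depend on $\mu$ and on the law of the input. It cannot use the slot number or the outcomes of other slots. The protocol of \cite{FKT} is of this form.

\section{Main results}

Let $\tau=\min\{t\ge1:q_t=0\}$. We call a protocol \emph{stable} if $\E\tau<\infty$, that is, if the empty state is positive recurrent. We call it \emph{exponentially stable} if $\E e^{\theta\tau}<\infty$ for some $\theta>0$. For $n\le q$, put
\[
\chi(n,q)=\frac{(\mu(n)-\mu(q))^2}{\mu(q)} .
\]

\begin{theorem}\label{t1}
For any harvesting law $\mu$, the following are equivalent.

\smallskip
\noindent{\rm(i)} For some $\lambda>0$, some protocol is exponentially stable under Poisson input of rate $\lambda$.

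\smallskip
\noindent{\rm(ii)} The law satisfies
\begin{equation}\tag{E}\label{E}
c_E:=\inf_{q\ge1}q\mu(q)>0
\end{equation}
and, for some $C_*>0$,
\begin{equation}\tag{I}\label{I}
B:=\sup_{q\ge1}\ \sum_{k\ge0:\ 2^k\le q}\exp\bigl(-C_*2^k\chi(2^k,q)\bigr)<\infty .
\end{equation}

\smallskip
\noindent{\rm(iii)} There are $\lambda_0>0$ and a protocol with unit batteries, both depending only on $\mu$, with the following property. The protocol is stable for every i.i.d.\ input with $\lambda<\lambda_0$, and it is exponentially stable if, in addition, $\xi_0$ has a finite exponential moment.
\end{theorem}

\begin{corollary}\label{cor}
Let $\mu$ be a harvesting law, and let $c,\alpha>0$.

\noindent{\rm(a)} If $\mu(q)\sim cq^{-\alpha}$, then {\rm(i)--(iii)} hold if and only if $\alpha\le1$.

\noindent{\rm(b)} If $\mu(q)-\mu_\infty\sim cq^{-\alpha}(\log\log q)^b$ with $0<\mu_\infty<1$, then {\rm(i)--(iii)} hold if and only if either $\alpha<1/2$, or $\alpha=1/2$ and $b\ge1/2$.
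\end{corollary}

\begin{proof}
In (a), condition \eqref{E} means $\alpha\le1$. In that case $2^k\chi(2^k,q)\ge c'(q/2^k)^\alpha$ for some $c'>0$ once $q/2^k$ is large, which gives \eqref{I}. In (b), condition \eqref{E} is clear. For large $k$ and $q\ge2^{k+1}$, the quantity $2^k\chi(2^k,q)$ is within constant factors of $2^{k(1-2\alpha)}(\log k)^{2b}$, and the claim follows.
\end{proof}

\begin{remark}
The quantity $n\chi(n,q)$ measures how well $n$ offers distinguish backlog $n$ from backlog $q$. To clear a backlog $n$ in time $O(n)$, messages must transmit at ages of order $n$. They then also do so by mistake when the backlog is $q\gg n$, with probability at least of order $\exp(-Cn\chi(n,q))$. Condition \eqref{I} says that the expected number of these mistakes, summed over all scales, can be kept bounded. The iterated logarithm arises for the same reason as in sequential testing \cite{Far}.
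\end{remark}

\begin{remark}
Condition \eqref{I} holds for laws as slow as $\mu(q)=1/\log\log q$ (for large $q$). It fails if $\mu$ is constant on intervals $[Q,Q']$ with arbitrarily large $Q'/Q$, even if $\mu(q)\to0$.
\end{remark}

The rate $\lambda_0$ given by our proof is small. For power laws one can reach $e^{-1}$, the best rate obtained in \cite{FKT}, although $q\mu(q)\to\infty$.

\begin{theorem}\label{t2}
Let $\mu$ be a harvesting law with $\mu(q)\sim cq^{-\alpha}$, where $c>0$ and $0<\alpha<1$. There is a protocol with unit batteries, depending only on $c$ and $\alpha$, that is stable for every i.i.d.\ input with $\lambda<e^{-1}$.
\end{theorem}

\section{Auxiliary lemmas}

In this section we assume \eqref{E} and \eqref{I}, construct the protocol of Theorem~\ref{t1}, and analyse a single message. Positive constants $c,C$ depend only on $\mu$ and may change from line to line. We write $u_k=\mu(2^k)$.

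\begin{lemma}\label{sep}
There are an integer $K\ge1$ and a number $\gamma\in(0,1/64]$ such that, for all $k\ge0$,
\[
\zeta_k:=\sqrt{\frac{\gamma}{2^ku_k}}\le\frac18,\qquad u_{k+K}\le(1-4\zeta_k)u_k .
\]
\end{lemma}

\begin{proof}
Take $K\ge eB$ and put $q=2^{k+K}$ in \eqref{I}. One of the terms with indices $k,\ldots,k+K$ is at most $1/e$. By monotonicity,
\[
C_*2^{k+K}(u_k-u_{k+K})^2\ge u_{k+K}.
\]
If $u_{k+K}\ge u_k/2$, this gives $(u_k-u_{k+K})^2\ge2^{-k}u_k/(C_*2^{K+1})$. Otherwise $(u_k-u_{k+K})^2\ge u_k^2/4\ge2^{-k}u_kc_E/4$. Since $c_E\le1$, it suffices to take $16\gamma=\min\{c_E/4,\,1/(C_*2^{K+1})\}$.
\end{proof}

\subsection*{The protocol}
A message keeps a score $Y_k$ for each $k\ge0$, which measures the evidence that the backlog is at most about $2^k$. The scores are updated in the manner of Shiryaev's detection statistic \cite{Shi}, and neighbouring scores feed each other.

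The message ignores the offer in its arrival slot. In this section we number its later slots $t=1,2,\ldots$, write $\omega_t$ for the offer indicator in slot $t$, and let $\nu$ be the first $t$ with $\omega_t=1$. Fix an integer $L\ge32\max\{C_*,1\}$. Divide the slots after $\nu$ into consecutive blocks of lengths $N_k=L2^k$, $k\ge0$. Let $t_k$ be the last slot of block $k$, let $S_k$ be the number of offers in that block, and put
\[
J_k=\min\Bigl\{1,\frac{2^k}{\nu}\Bigr\}\exp\Bigl(-\frac{((N_ku_k-S_k)^+)^2}{4N_ku_k}\Bigr).
\]
Start from $Y_k(1)=0$, let $Y_{-1}\equiv0$, and define
\begin{align*}
\widetilde Y_k(t)&=Y_k(t)+\frac{\gamma}{10}\,2^{-k}\bigl(Y_{k-1}(t)+Y_{k+1}(t)\bigr),\\
Y_k(t+1)&=F_k(t)\widetilde Y_k(t)+J_k\I(t=t_k),
\end{align*}
where
\[
F_k(t)=\begin{cases}
1+\frac12\zeta_k\bigl(\omega_t-(1-2\zeta_k)u_k\bigr)&\text{if }Y_k(t)<1,\\[2pt]
1-\gamma2^{-k}&\text{if }Y_k(t)\ge1 .
\end{cases}
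\]
Only finitely many scores are non-zero at any time. The message stores one unit of energy whenever it can. If it is charged at the start of slot $t$, it transmits with probability
\[
\kappa p(t),\qquad\text{where}\quad p(t)=\sum_{k\ge0}2^{-k}Y_k(t).
\]
The small constant $\kappa$ is chosen in Section~5.

If all scores are at most $3$, then $F_k\widetilde Y_k\le\max\{Y_k,2\}$. Each $J_k\le1$ is added only once. By induction, $Y_k\le3$, $\widetilde Y_k\le4$ and $p\le6$ at all times.

Let $\E_t$ denote expectation given the past of slot $t$. Since $\zeta_k^2u_k=\gamma2^{-k}$, Lemma~\ref{sep} gives
\begin{equation}\label{F1}
\E_tF_k(t)\le1-\gamma2^{-k}\qquad\text{if }q_t\ge2^{k+K}.
\end{equation}
In the other direction, if $q_t\le2^k$, then
\begin{equation}\label{F2}
\E_tF_k(t)^{-1}\le\begin{cases}1-\frac12\gamma2^{-k}&\text{if }Y_k(t)<1,\\[2pt] 1+2\gamma2^{-k}&\text{if }Y_k(t)\ge1.\end{cases}
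\end{equation}
Indeed, in the first line the worst case is $\mu(q_t)=u_k$. Then $x=F_k-1$ has mean $\zeta_k^2u_k$ and second moment at most $\zeta_k^2u_k/4$, and $(1+x)^{-1}\le1-x+2x^2$.

Call a random variable $W$ \emph{light-tailed} if $\P(W>x)\le Ce^{-cx}$ for all $x\ge0$, with constants depending only on $\mu$. A sum of a fixed number of light-tailed variables is light-tailed. Put
\[
\delta=\min\{\gamma/320,\ 1/(120L)\}.
\]
The next lemma says that $p(t)$ behaves on average like $1/q_t$, however the backlog moves.

\begin{lemma}\label{track}
Let $(q_t)$ and $(\ell_t)$ be deterministic sequences, with $q_t$ positive integers, $q_t\le\ell_t$ and $|\ell_{t+1}-\ell_t|\le\delta$. Let the $\omega_t$ be independent with means $\mu(q_t)$. There are $\eta,C_1>0$, depending only on $\mu$, and a random variable $W\ge0$ with $\E e^{\eta W}\le C_1$, such that for all $d\ge1$
\begin{align}
\sum_{t\le d}p(t)&\le W+C_1\sum_{t\le d}\frac1{q_t}+C_1\Delta_d,\qquad \Delta_d:=\sum_{t<d}\Bigl|\log_2\frac{q_{t+1}}{q_t}\Bigr|,\label{up}\\
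\sum_{t\le d}\frac{I_t}{\ell_t}&\ge\frac1{120}\sum_{t\le d}\frac1{\ell_t}-W,\qquad I_t:=\I\Bigl(p(t)\ge\frac1{9\ell_t}\Bigr).\label{low}
\end{align}
\end{lemma}

\begin{proof}
It suffices to prove each inequality with its own light-tailed $W$. Note that $\nu<\infty$ a.s., because $\mu(q_t)\ge c_E/\ell_t$ and $\sum1/\ell_t=\infty$.

\smallskip
\emph{Proof of \eqref{up}.} We follow the total score of the scales that are too small:
\[
Z(t)=\sum_kz_k(t)Y_k(t),\qquad z_k(t)=\min\{1,(\log_2q_t-k-K)^+\}.
\]
We have $\sum_k|z_k(t+1)-z_k(t)|\le|\log_2(q_{t+1}/q_t)|$, and \eqref{F1} applies whenever $z_k(t)>0$. Also
\[
\sum_kz_k\widetilde Y_k\le Z+\frac\gamma4\,p,\qquad\sum_kz_k2^{-k}\widetilde Y_k\ge p-\frac C{q_t}.
\]
Writing $m_t=\mu(q_t)$, we obtain
\begin{equation}\label{dZ}
\begin{split}
Z(t+1)-Z(t)\le{}&-\frac{3\gamma}4p(t)+\frac C{q_t}+3\Bigl|\log_2\frac{q_{t+1}}{q_t}\Bigr|+(\omega_t-m_t)H(t)\\
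&+\sum_kJ_k\I(t=t_k,\ q_t>2^{k+K}),
\end{split}
\end{equation}
where $H(t)=\frac12\sum_{k:\,Y_k(t)<1}z_k(t)\zeta_k\widetilde Y_k(t)$ is known before slot $t$.

We first bound the noise term. Put $x_k=1/(2^km_t)$ and $\rho=\sum_kx_k\widetilde Y_k\le2p/m_t$. If $z_k>0$, then $u_k\ge m_t$, so $\zeta_k\le\min\{1,\sqrt{x_k}\}$. Splitting the sum according to whether $x_k\le\rho$ gives
\[
H\le4\sum_{k:\,x_k\le\rho}\min\{1,\sqrt{x_k}\}+\min\{1,\sqrt\rho\}\le\min\{C\sqrt\rho,\ C+6\log^+\rho\}.
\]
Hence $H^2e^{\theta H}\le C\rho$ for $\theta\le1/12$. For a sufficiently small constant $\theta>0$, it follows that
\[
\log\E_te^{\theta(\omega_t-m_t)H}\le m_t(e^{\theta H}-1-\theta H)\le C\theta^2p\le\theta\gamma p/4 .
\]
By the maximal inequality for non-negative supermartingales,
\[
M=\sup_{d\ge1}\sum_{t<d}\bigl[(\omega_t-m_t)H(t)-\gamma p(t)/4\bigr]
\]
is light-tailed.

Next we bound the last term of \eqref{dZ}. Let
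\[
\mathcal K=\Bigl\{k\ge0:\ 2^{k+K}\le\min_{t\le t_k}q_t\Bigr\}.
\]
An index $k\notin\mathcal K$ that contributes at a time $t<d$ satisfies $\min_{t\le d}q_t<2^{k+K}<\max_{t\le d}q_t$. There are at most $\Delta_d+1$ such indices. Summing \eqref{dZ}, and using $Z(1)=0$ and $Z(d)\ge0$, we get
\[
\frac\gamma2\sum_{t<d}p(t)\le M+C\sum_{t<d}\frac1{q_t}+4\Delta_d+1+\sum_{k\in\mathcal K}J_k .
\]
Since $p(d)\le6$, it remains to show that the last sum is light-tailed.

The set $\mathcal K$ is a finite initial segment of $\Z_+$ determined by $\nu$. Suppose it is non-empty, with largest element $k_1$. Put $q^\circ=\min_{t\le t_{k_1}}q_t$ and $r=\mu(q^\circ)$. For $k\in\mathcal K$ we have $2^k\le q^\circ$, and the offers in block $k$ have means at most $r\le u_k$. Write $g_k=u_k-r$. By Bernstein's inequality, $S_k\ge N_k(r+g_k/2)$ has probability at most $\exp(-N_kg_k^2/(8u_k))$. Therefore
\[
\E(J_k\mid\nu)\le2\min\{1,2^k/\nu\}\exp\Bigl(-\frac{L2^kg_k^2}{16u_k}\Bigr).
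\]
If $u_k\le2r$, the fraction in the exponent is at least $C_*2^k\chi(2^k,q^\circ)$, so these terms add up to at most $2B$ by \eqref{I}. If $u_k>2r$, the fraction is at least $2^kr$. Thus
\[
\sum_{k\in\mathcal K}\E(J_k\mid\nu)\le2B+2\sum_{k\ge0}\min\{1,2^k/\nu\}e^{-2^kr}\le C+2\log_2^+\frac1{\nu r}.
\]
Now $\nu r\ge\sum_{t\le\nu}m_t$, and $\P(\sum_{t\le\nu}m_t\le x)\le x$ by the union bound. So the right-hand side is light-tailed. Given $\nu$, the $J_k$ are independent and lie in $[0,1]$. Hence $\sum_{\mathcal K}J_k$ exceeds twice its conditional mean by more than $x$ with probability at most $e^{-x}$. This proves \eqref{up}.

\smallskip
\emph{Proof of \eqref{low}.} We now follow the score of a scale just above $\ell_t$:
\[
V(t)=\sum_kw_k(t)Y_k(t)\le3,\qquad w_k(t)=\bigl(1-|\log_2(4\ell_t)-k|\bigr)^+.
\]
Put $\widetilde V(t)=\sum_kw_k(t+1)\widetilde Y_k(t)$. We claim that
\begin{equation}\label{shift}
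\widetilde V(t)\ge(1-4\delta/\ell_t)V(t)\ge e^{-\gamma/(40\ell_t)}V(t).
\end{equation}
Let $j=\lfloor\log_2(4\ell_t)\rfloor$, so that $w_j(t)+w_{j+1}(t)=1$ and $2^{j+1}\le8\ell_t$. Let $V^*=w_j(t)Y_{j+1}+w_{j+1}(t)Y_j$, so that $V+V^*=Y_j+Y_{j+1}$. Each weight changes by at most $2\delta/\ell_t$ in one slot. Moreover, $\widetilde Y_j\ge Y_j+\gamma Y_{j+1}/(80\ell_t)$, and the same holds with $j$ and $j+1$ exchanged. Hence
\[
\widetilde V\ge V+\frac{\gamma}{80\ell_t}V^*-\frac{4\delta}{\ell_t}(V+V^*),
\]
and \eqref{shift} follows from $\delta\le\gamma/320$.

Suppose $V(t)>0$. We have $V(t+1)\ge\sum_kw_k(t+1)\widetilde Y_k(t)F_k(t)>0$. By convexity, $\widetilde V(t)/V(t+1)$ is at most a weighted average of the $F_k(t)^{-1}$, with weights known before slot $t$. Only indices with $\ell_t<2^k<9\ell_t$ occur in it. If $I_t=0$, then $Y_k(t)\le2^kp(t)<1$ for all these indices. So \eqref{F2} bounds the conditional mean of the average by $1-\gamma/(18\ell_t)$ if $I_t=0$, and by $1+2\gamma/\ell_t$ in any case. Together with \eqref{shift}, this gives
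\[
\E_t\frac{V(t)}{V(t+1)}\le\exp\Bigl(\frac{3\gamma}{\ell_t}\Bigl(I_t-\frac1{120}\Bigr)\Bigr).
\]
Let $\sigma$ be a stopping time with $V(\sigma)>0$. Then
\[
\frac{V(\sigma)}{V(d+1)}\exp\Bigl(3\gamma\sum_{t=\sigma}^{d}\frac{1/120-I_t}{\ell_t}\Bigr),\qquad d\ge\sigma-1,
\]
is a supermartingale starting from $1$. Since $V\le3$, the maximal inequality yields \eqref{low}, provided that $\sum_{t<\sigma}1/\ell_t$ and $\log(1/V(\sigma))$ are light-tailed.

Let $k$ be an integer nearest to $\log_2(4\ell_\nu)$, and take $\sigma=t_k+1$. Then $\sigma-\nu\le12L\ell_\nu$, so $0.9\ell_\nu\le\ell_t\le1.1\ell_\nu$ for $\nu\le t\le\sigma$. Consequently $q_t\le2^k$ throughout block $k$, $w_k(\sigma)\ge1/4$, and $V(\sigma)\ge J_k/4$. Also
\[
\sum_{t<\sigma}\frac1{\ell_t}\le v+14L,\qquad v:=\sum_{t\le\nu}\frac1{\ell_t}.
\]
Since $m_t\ge c_E/\ell_t$, we have $\P(v>x+1)\le e^{-c_Ex}$, so $v$ is light-tailed. Next,
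\[
v\ge\sum_{i=0}^{\nu-1}\frac1{\ell_\nu+i}\ge\log\frac{\nu}{2^k}.
\]
Finally, given $\nu$, the offers in block $k$ have means at least $u_k$. Chernoff's bound gives $\P(N_ku_k-S_k>x\sqrt{N_ku_k}\mid\nu)\le e^{-x^2/2}$. So $\log(1/J_k)$ is light-tailed, and the proof is complete.
\end{proof}

\section{Proof of Theorem \ref{t1}}

The implication (iii)$\Rightarrow$(i) is immediate. We treat stability first.

\subsection*{Stability: (ii) implies (iii)}
We use the standard Chernoff bounds for adapted sums. Suppose $S$ is a sum over slots of counts, each of which is, given the past, a sum of independent indicators. Let $\Lambda$ be the sum of the conditional means. Then
\begin{equation}\label{cher}
\P(S\ge2x,\ \Lambda\le x)\le e^{-x/3},\qquad\P(S\le x/2,\ \Lambda\ge x)\le e^{-x/8}.
\end{equation}

Put $C_2=5C_1+1$ and $\kappa=c_E/(3200C_2)$, and let $A_T=\xi_0+\cdots+\xi_{T-1}$. We show that there are $\varepsilon,c>0$, depending only on $\mu$, such that for all $T\ge1$
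\begin{equation}\label{key}
\P(\tau>T\mid\xi_0,\xi_1,\ldots)\le4e^{-cT}\qquad\text{if }A_T\le\varepsilon T .
\end{equation}
Fix such an arrival sequence. The constant $\varepsilon$ is taken small enough for each of the finitely many requirements below.

\smallskip
\emph{Step 1: all backlog paths at once.} The path $(q_1,\ldots,q_T)$ is determined by the set of successful slots, which has at most $\varepsilon T$ elements. So there are at most $(e/\varepsilon)^{\varepsilon T}$ possible paths. For each strictly positive one, define
\[
\ell_t=\max_{1\le s\le T}(q_s-\delta|t-s|),
\]
and keep both sequences constant after $T$. They satisfy the assumptions of Lemma~\ref{track}. Moreover,
\begin{equation}\label{sun}
\#\{t\le T:\ell_t>q_t\}\le2A_T/\delta .
\end{equation}
To see this, let $g_t=\max_{s\le t}(q_s-\delta(t-s))-q_t$. Then $g_1=0$ and
\[
g_t\le g_{t-1}+(q_{t-1}-q_t)^+-\delta\I(g_t>0).
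\]
The total decrease of the path is at most $A_T$, so $g_t>0$ for at most $A_T/\delta$ values of $t$. The maximum over $s\ge t$ is handled in the same way, using the total increase.

Generate the offers by comparing $\mu(q_t)$ with independent uniform variables, one for each message and slot. For a fixed path, Lemma~\ref{track} assigns independent variables $W_i$ to the $A_T$ messages, and
\[
\P\Bigl(\sum_iW_i>T/1000\Bigr)\le C_1^{\varepsilon T}e^{-\eta T/1000}.
\]
For small $\varepsilon$, a union bound shows that, with probability at least $1-e^{-\eta T/2000}$, we have $\sum_iW_i\le T/1000$ for every positive path. Assume that this happens and that $\tau>T$. Then the bound applies to the actual path.

\smallskip
\emph{Step 2: summing over messages.} Let $G_t$ be the sum of the values $p$ over the messages waiting in slot $t$. Let $n_t$ be the number of these messages with $p\ge1/(9\ell_t)$. Apply \eqref{up} and \eqref{low} to each message, up to its departure or slot $T$, whichever comes first, and add the inequalities.

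In each slot, the terms $1/q_t$ add up to $1$. The variation terms add up to at most
\[
\sum_{t<T}\min\{q_t,q_{t+1}\}\Bigl|\log_2\frac{q_{t+1}}{q_t}\Bigr|\le2\sum_{t<T}|q_{t+1}-q_t|\le4A_T .
\]
Using \eqref{sun} with $\varepsilon\le\delta/20$, we obtain
\begin{equation}\label{sums}
\sum_{t=1}^TG_t\le C_2T,\qquad\sum_{t=1}^T\frac{n_t}{\ell_t}\ge\frac1{120}\sum_{t=1}^T\frac{q_t}{\ell_t}-\frac T{1000}\ge\frac T{200}.
\end{equation}

\smallskip
\emph{Step 3: batteries and successes.} We apply \eqref{cher} three times, each time discarding an event of probability at most $e^{-cT}$.

By \eqref{sums}, there are at most $2\kappa C_2T=c_ET/1600$ transmissions in slots $1,\ldots,T$. The number of offers made to batteries that were empty at the start of the slot is at most $A_T$ plus the number of transmissions. For small $\varepsilon$, it is thus at most $c_ET/800$. If $d_t$ batteries are empty at the start of slot $t$, the conditional mean of the number of such offers is $d_t\mu(q_t)\ge c_Ed_t/\ell_t$. Hence $\sum_td_t/\ell_t\le T/400$, and
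\[
\sum_{t=1}^T\frac{(n_t-d_t)^+}{\ell_t}\ge\frac T{400}.
\]
Each term here is at most $1$, and at most $T/800$ slots have $G_t>800C_2$. In any other slot, the transmission probabilities add up to at most $1/2$. The conditional probability of a success is then at least half their sum, and so at least $\kappa(n_t-d_t)^+/(18\ell_t)$.

The conditional success probabilities therefore add up to at least $\kappa T/14400$, and there are more than $\kappa T/28800$ successes. For small $\varepsilon$ this exceeds $A_T$, which is impossible. This proves \eqref{key}.

\smallskip
\emph{Step 4: the busy period.} Put $\lambda_0=\varepsilon$ and let $\lambda<\lambda_0$. The random walk $R_T=T-A_T/\varepsilon$ has positive drift and increments at most $1$. By \eqref{key}, for every arrival sequence and every $s\le T$,
\[
\P(\tau>T\mid\xi_0,\xi_1,\ldots)\le\min\{1,4e^{-cR_s}\}.
\]
Let $\Theta$ be independent of the input, with $\P(\Theta\ge x)=\min\{1,4e^{-cx}\}$. Then $\P(\tau>T)\le\P(\max_{s\le T}R_s\le\Theta)$. By Wald's identity for the first passage of the walk above $\Theta$,
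\[
\E\tau\le\frac{\E\Theta+1}{1-\lambda/\varepsilon}<\infty .
\]
Finally, $\P(\tau>T)\le4e^{-cT}+\P(A_T>\varepsilon T)$. This decays exponentially if $\xi_0$ has a finite exponential moment. \qed

\subsection*{Instability: (i) implies (ii)}
Let the input be Poisson with rate $\lambda$, and let a protocol satisfy
\begin{equation}\label{tail}
\P(\tau>t)\le C_0e^{-\gamma_0t}\qquad\text{for all }t,
\end{equation}
with some $C_0,\gamma_0>0$.

\smallskip
\emph{The energy condition.} With positive probability, $\xi_0=\xi_1=n$. As long as the $n$ messages of slot $1$ receive no offer, they stay and the backlog is at least $n$. Hence
\[
\P(\tau>t)\ge\P(\xi_0=n)^2(1-\mu(n))^{nt}.
\]
By \eqref{tail}, $1-n\mu(n)\le(1-\mu(n))^n\le e^{-\gamma_0}$. This gives \eqref{E}.

\smallskip
\emph{A change of measure.} If $\mu=1$ on all positive integers, put $n_0=c_0=1$. Otherwise choose $n_0\ge1$ with $\mu(n_0)<1$, and put $c_0=1/(1-\mu(n_0))$. Let $n_0\le n\le q$. Suppose two laws $\P'$ and $\P''$ are built by the same sequential random choices, except for at most $j$ Bernoulli trials. Suppose also that in these trials both conditional means lie in $[\mu(q),\mu(n)]$. Then, for every event $F$,
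\begin{equation}\label{cs}
\P'(F)^2\le e^{c_0j\chi(n,q)}\,\P''(F).
\end{equation}
Indeed, a trial with means $x'\ne x''$ multiplies the conditional second moment of $d\P'/d\P''$ under $\P''$ by
\[
1+\frac{(x'-x'')^2}{x''(1-x'')}\le1+c_0\chi(n,q),
\]
and \eqref{cs} follows by the Cauchy--Schwarz inequality.

Write $\P_r$ and $\E_r$ for the law and expectation of $X(\omega,U)$ when the offers are i.i.d.\ with mean $r$.

\smallskip
\emph{Step 1: mistaken transmissions cannot be avoided.} We find an integer $D\ge4$ such that, with $D'=(16+2\lambda)D$,
\begin{equation}\label{false}
\P_{\mu(q)}\bigl(X\cap(n,Dn]\ne\emptyset\bigr)\ge\frac1{16}e^{-c_0Dn\chi(n,q)}\qquad\text{for }n\ge n_0,\ q\ge D'n .
\end{equation}
Let $\mathcal A$ be the event that $\xi_t=8$ for all $t<2n$ and that at most $2\lambda Dn$ messages arrive in the slots $[2n,Dn)$. Then $\P(\mathcal A)\ge\frac12\P(\xi_0=8)^{2n}$. By \eqref{tail}, we can choose $D$ so that $\P(\tau\le Dn\mid\mathcal A)\ge1/2$ for all $n\ge1$.

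On $\mathcal A$, the backlog is positive in slots $1,\ldots,3n$, is at least $7n$ in slots $n,\ldots,3n$, and is at most $q$ up to slot $Dn$. Let $\sigma$ be the first $t\ge n$ with $q_t\le n$. If $\tau\le Dn$, then $3n<\sigma\le Dn$.

Consider the $8n$ messages that arrive in the slots $[n,2n)$. At most $2n$ of them leave before slot $3n$, and at most $n$ remain at time $\sigma$. So, if $\tau\le Dn$, at least $5n$ of them transmit before $\sigma$ at an age in $(n,Dn]$. Hence there is a fixed one among them that does so, in a slot before $\min\{\sigma,Dn\}$, with probability at least $1/4$ given $\mathcal A$.

Keep the offers to this message while it is present and the slot number is below $\min\{\sigma,Dn\}$. Continue the sequence by independent trials with mean $\mu(q)$. Given $\mathcal A$, the element $U$ and the earlier terms, each term of the new sequence has mean in $[\mu(q),\mu(n)]$. For this sequence, $X\cap(n,Dn]\ne\emptyset$ with probability at least $1/4$. Applying \eqref{cs} to its first $Dn$ terms gives \eqref{false}.

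\smallskip
\emph{Step 2: choosing the scales.} Suppose that \eqref{I} fails. Then the sums $\sum_{2^k\le q}b_k$, where
\[
b_k=b_k(q)=\exp\bigl(-c_0D2^k\chi(2^k,q)\bigr),
\]
are unbounded in $q$. Fix a small $\varepsilon>0$. For large $q$, put $m=\lceil\varepsilon q\rceil$, $r=\mu(q)$ and $\chi'=\chi(m,q)$. Call $k$ \emph{usable} if
\[
n_0\le2^k\le\varepsilon^2q/D',\qquad D2^k\chi'\le\varepsilon,\qquad b_k\ge2^k/q .
\]
The other indices contribute an amount bounded uniformly in $q$. A bounded number of them violate the first condition. Those that satisfy the first but violate the second have $b_k\le\exp(-D2^k\chi')$, so they contribute at most $\sum_{i\ge0}\exp(-\varepsilon2^i)$. Those that violate the third contribute at most $2$.

So there are arbitrarily large $q$ for which the sum of $b_k$ over usable $k$ is as large as we wish. Let $k_*$ be the largest usable index and $N=D2^{k_*}$. Then $N\le\varepsilon^2q$ and $N\chi'\le\varepsilon$. Every age belongs to at most $1+\log_2D$ of the intervals $(2^k,D2^k]$. By \eqref{false}, we can therefore choose $q$ so that
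\[
h:=\E_r|X\cap[1,N]|
\]
is large enough for a Poisson variable with mean $\lambda h$ to be at least $2$ with probability at least $e^{-\varepsilon}$. By \eqref{false} again,
\begin{equation}\label{rho}
\rho:=\P_r(X\cap[1,N]\ne\emptyset)\ge\frac{b_{k_*}}{16}\ge\frac N{16Dq}.
\end{equation}

\smallskip
\emph{Step 3: the mistakes jam the channel.} Put $s_0=2m$, $s_1=s_0+N$ and $T=\lfloor q/(4\lambda+4)\rfloor$. Define a modified system, with law $\P^*$, as follows. Each message arriving in $[s_0,T)$ carries its own i.i.d.\ sequence of trials with mean $r$, and takes its first $N$ offers from that sequence. This rule is abandoned for good, in favour of the original one, in the first slot $t\ge s_0$ in which $q_t<m$ or $\xi_0+\cdots+\xi_t>q$.

At most $qN$ trials are modified, and their means lie in $[\mu(q),\mu(m)]$. By \eqref{cs},
\begin{equation}\label{back}
\P(\tau>T)\ge e^{-c_0\varepsilon q}\,\P^*(\tau>T)^2 .
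\end{equation}

For a message arriving in slot $s\in[s_0,T)$, call $s+(X\cap[1,N])$ its \emph{schedule}, where $X$ is computed from its own sequence. Under $\P^*$, the numbers of messages with given arrival slots and schedules are independent Poisson variables. Call a message \emph{late} if its schedule contains no slot before $s_1$.

For $t\in[s_1,T)$, the number of late messages scheduled in slot $t$ is Poisson. Its mean is at least $\lambda\rho$, as one sees by counting messages whose first scheduled slot is $t$. If $t\ge s_1+N$, the mean equals $\lambda h$. Let $\mathcal J$ be the event that all these numbers are at least $2$.

A Poisson variable with mean $x$ is at least $2$ with probability at least $\min\{1,x\}^2/4$. By Harris's inequality \cite{Har}, increasing events of independent variables are positively correlated. Hence
\[
\P^*(\mathcal J)\ge\bigl(\min\{1,\lambda\rho\}^2/4\bigr)^Ne^{-\varepsilon T}\ge e^{-O(\varepsilon q)}.
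\]
The last step uses \eqref{rho} and $N\le\varepsilon^2q$. Here and below, the constants in $O(\cdot)$ do not depend on $\varepsilon$ or $q$.

More than $q/2$ messages arrive in $[s_0,T)$ with probability at most $e^{-q/12}$. Suppose that this does not happen, that $\mathcal J$ holds, and that $\xi_t=2$ for all $t<s_0$. Then the total number of arrivals before $T$ is at most $q$. The backlog is positive from slot $1$ to slot $s_0$, and it is at least $2m-N\ge m$ in $[s_0,s_1]$. No late message transmits before $s_1$. By induction, the modified rule stays in force and every slot in $[s_1,T)$ has a collision. Thus $\tau>T$. For small $\varepsilon$ and large $q$, we get
\[
\P^*(\tau>T)\ge\P(\xi_0=2)^{2m}\bigl(e^{-O(\varepsilon q)}-e^{-q/12}\bigr)\ge e^{-O(\varepsilon q)}.
\]
By \eqref{back}, $\P(\tau>T)\ge e^{-O(\varepsilon q)}$ for arbitrarily large $q$. Since $T\sim q/(4\lambda+4)$, this contradicts \eqref{tail} when $\varepsilon$ is small. Hence \eqref{I} holds, and Theorem~\ref{t1} is proved. \qed

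\section{Proof of Theorem \ref{t2}}

Put $\beta=1/\alpha-1$, fix an integer $k>\beta$, and let $b=c^{-1/\alpha}\Gamma(k)/\Gamma(k-\beta)$. A message may transmit in slot $t$ only if it had an offer in slot $t-1$. In that case, let $g$ be the distance from slot $t-1$ back to the $k$th latest earlier offer, with $g=\infty$ if there is none. The message transmits with probability
\[
\varphi(g)=\min\{1/2,\ bg^{-\beta}\},
\]
decided by a fresh uniform variable. This decision is increasing in the offers.

Suppose first that the offers are i.i.d.\ with mean $x$ and have an infinite past. Then $g$ is a sum of $k$ geometric variables, and $xg$ converges in law to a Gamma$(k)$ variable as $x\to0$. Since $\P(g=j)\le x^kj^{k-1}$,
\begin{equation}\label{ui}
\E\bigl(g^{-\beta};\,g\le\varepsilon/x\bigr)\le C\varepsilon^{k-\beta}x^\beta\qquad\text{for all }\varepsilon>0.
\end{equation}
So $(xg)^{-\beta}$ is uniformly integrable, and the transmission probability is
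\[
x\,\E\varphi(g)\sim(x/c)^{1/\alpha}.
\]
For $x\sim\mu(n)$, this is $(1+o(1))/n$.

Now start the system at time $0$ with $n$ messages having arbitrary histories. Fix $\alpha<\alpha_1<\alpha_2<1$, and put $w=\lceil n^{\alpha_1}\rceil$ and $h=\lceil n^{\alpha_2}\rceil$. All estimates below are uniform in the histories and in $t\in(w,h)$.

With probability $1-o(1)$, at most $(\lambda+1)h$ messages arrive in the first $h$ slots. Fix such an arrival sequence. The offer probabilities in these slots then lie between deterministic numbers $x_-$ and $x_+$, with $x_\pm\sim\mu(n)$.

Generate the offers from independent uniform variables, defined for each message in all integer slots. Let $B_i^\pm$ be the decision of message $i$ in slot $t$, computed with the threshold $x_\pm$ in all earlier slots. The pairs $(B_i^-,B_i^+)$ are independent, $B_i^-\le B_i^+$, and both means are $(1+o(1))/n$. Hence the sum of $B_i^+$ over the initial messages converges in law to Poisson$(1)$. With probability $1-o(1)$, the following statements all hold.

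\begin{enumerate}
\item $B_i^-=B_i^+$ for all initial messages.
\item $B_i^+=0$ for all of the $O(h)$ newcomers, so none of them transmits in slot $t$.
\item Every initial message has at least $k$ offers at threshold $x_-$ in the slots $[0,t-2]$. This holds because $wx_-$ is at least a positive power of $n$. If the message is still present, its actual decision then lies between $B_i^-$ and $B_i^+$.
\item $B_i^+=0$ for all initial messages that left before slot $t$.
\end{enumerate}

To check (4), compute $g$ at threshold $x_+$. By \eqref{ui}, the expected number of initial messages with $B_i^+=1$ and $g\le\varepsilon/x_+$ is $O(\varepsilon^{k-\beta})$. At most $h$ messages have left. Their identities and their values of $g$ are determined before the offers of slot $t-1$. Each of them with $g>\varepsilon/x_+$ has $B_i^+=1$ with conditional probability at most $bx_+(x_+/\varepsilon)^\beta$, which is $O(1/n)$ for fixed $\varepsilon$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives (4).

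So slot $t$ is successful with probability $e^{-1}+o(1)$. Since $\lambda<e^{-1}$, there are $\varepsilon_0>0$ and $n_1$ such that
\[
\E(q_h-q_0)\le-\varepsilon_0h\qquad\text{whenever }q_0=n>n_1 .
\]
As in the generalised Foster criterion \cite{FK}, we apply this over successive intervals and sum. The expected time to reach $\{q\le n_1\}$ from backlog $n$ is then at most $n/\varepsilon_0$.

From any state with $q\le n_1$, the system empties within $n_1+k+1$ slots with probability bounded away from zero. It suffices that nobody arrives, that every message has an offer in every slot, and that the messages stay silent for $k+1$ slots and then transmit one at a time. The expected backlog after $n_1+k+1$ slots is bounded in any case. Repeating these attempts gives $\E\tau<\infty$. \qed

\section{Conclusion}

We have characterised the non-increasing harvesting laws under which random access, without a common clock or channel sensing, can be exponentially stable for some Poisson input. The supply must deliver a total power bounded away from zero. It must also depend on the backlog strongly enough for the series in \eqref{I} to stay bounded.

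Our necessity proof uses the exponential moment of the busy period. It does not decide whether a protocol with $\E\tau<\infty$ can exist when \eqref{I} fails; for constant $\mu$, this is the stability question for general acknowledgement-based protocols. We have not determined the largest stable rate for a given law, and we do not claim that $e^{-1}$ in Theorem~\ref{t2} is optimal. Both of our protocols use knowledge of $\mu$, and it would be useful to know whether this can be avoided.

\end{document}
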